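\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\A{\mathcal{A}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\R{\mathcal{R}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{A short proof of the 1.45-bit bound for the energy-constrained quantum and private capacities of phase-insensitive bosonic Gaussian channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma, Wilde, Adhikari, and Takeoka bounded the energy-constrained quantum and private capacities of single-mode phase-insensitive Gaussian channels by data processing. They showed that their bound exceeds the coherent information of a thermal input by at most $1/\ln 2\approx1.45$ bits. We give a short proof of this theorem, for every photon budget and every such channel of positive gain other than the entanglement-breaking amplifiers, which have zero capacities. Like the original, the proof takes the known capacities of quantum-limited channels as given. We write the gap as $1/\ln2$ plus the integral of the logarithm of two fractions, and multiplying out shows that neither fraction exceeds one. For thermal channels, and for amplifiers that are not entanglement breaking, the same formula shows that the supremum of the gap over photon budgets is $N_B\log_2(1+1/N_B)$, where $N_B$ is the environment photon number.
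\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A basic task of quantum Shannon theory is to find out how much information a noisy channel can carry. The quantum capacity measures this for qubits, and the private capacity for classical messages that must stay hidden from the environment. The general expressions for both involve arbitrarily many channel uses \cite{Dev05}, and so one often has to settle for computable upper and lower bounds.

For optical links, the standard models are the phase-insensitive bosonic Gaussian channels, used with a limit on the mean number of input photons. Holevo and Werner computed their coherent information for a thermal input \cite{HW01}. When the channel is quantum limited, the positive part of this quantity equals both capacities \cite{WPG07,WHG12,QW17,WQ18}. Excess noise destroys the degradability on which those results rest.

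Sharma, Wilde, Adhikari, and Takeoka \cite{SWAT18} showed that the thermal input is nevertheless never far from optimal. They factored a noisy channel into two quantum-limited ones and discarded the second factor, as K\"onig and Smith had done for the classical capacity \cite{KS13}. Their main theorem is that the resulting ``data-processing bound'' lies within $1/\ln 2$ bits of the Holevo--Werner rate.

The substance of that theorem is the estimate of the gap, which is awkward because the Holevo--Werner rate has a square root inside two entropies. For thermal channels, the proof in \cite{SWAT18} has two parts. The first is an asymptotic expansion at infinite energy. The second shows that the gap grows with energy, using a dilation of both factors, displacement covariance, and concavity of quantum conditional entropy. Amplifiers are then handled by analogy, and additive noise by a limit and a continuity theorem for capacities. In this article we replace these steps with one elementary calculation at fixed energy.

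\section{Summary of results}

We first recall the short derivation of the data-processing bound (Theorem~\ref{thm:dp}) and then give our proof of the $1/\ln2$ estimate (Theorem~\ref{thm:gap}). Both statements hold for all thermal channels of positive transmissivity, all additive-noise channels, and all amplifiers that are not entanglement breaking. They contain Theorems 16, 26, 27, 32, 35, and 42 and Remark 44 of \cite{SWAT18}. We use no result of that paper, and we do not treat its separate results, such as the bounds from approximate degradability.

The idea is that the entropy of a thermal mode equals $1/\ln2$ plus an average of logarithms. The gap consists of three such entropies minus two, so that exactly one copy of $1/\ln2$ survives. The two terms containing the square root combine into the logarithm of a quadratic polynomial, after which the integrand is visibly non-positive. The same formula gives the best energy-independent constant for each of these channels (Proposition~\ref{prop:sharp}).

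The integral representation of the entropy is known. Its multimode form is recorded in \cite{RRBLT26}, and Mele et al.\ \cite{MCFGL26} bound its integrand pointwise in order to optimize coherent information over Gaussian inputs. What we contribute is its application to the data-processing gap, through the identities \eqref{eq:a1}--\eqref{eq:b2}.

Section~\ref{sec:prelim} fixes notation and states the published results that we use. Section~\ref{sec:dp} derives the upper bound, and Section~\ref{sec:gap} compares it with the lower bound. We discuss recent work in Section~\ref{sec:recent} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Entropy of a thermal state.}
The thermal state $\theta(u)$ of mean photon number $u\geq0$ has entropy $g(u)\equiv(u+1)\log_2(u+1)-u\log_2u$, with $g(0)=0$. Since $v\ln v-v$ is an antiderivative of $\ln v$,
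\begin{equation}\label{eq:int}
g(u)=\frac{1}{\ln2}+\int_0^1\log_2(u+t)\,dt=\frac{1}{\ln2}+\int_0^1\log_2(u+1-t)\,dt .
\end{equation}

\medskip
\noindent\textbf{Phase-insensitive channels.}
We label a single-mode phase-insensitive Gaussian channel $\N_{\tau,Y}$ by its gain $\tau>0$ and by the mean number $Y$ of photons that it outputs for a vacuum input. Put
\begin{equation}
Z\equiv Y+1-\tau .
\end{equation}
The channel multiplies mean vectors by $\sqrt\tau$ and acts on covariance matrices as $V\mapsto\tau V+(Y+Z)I$, where the vacuum has $V=I$. Complete positivity amounts to $Y,Z\geq0$, and the channel is entanglement breaking exactly when $Z\geq1$ \cite{Hol08}. With $N_B$ denoting the environment photon number, the three families are as follows:
\begin{center}
\begin{tabular}{lccc}
 & $\tau$ & $Y$ & $Z$\\ \hline
thermal channel $\L_{\eta,N_B}$ & $\eta\leq 1$ & $(1-\eta)N_B$ & $(1-\eta)(N_B+1)$\\
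additive noise of variance $\bar n$ & $1$ & $\bar n$ & $\bar n$\\
amplifier $\A_{G,N_B}$ & $G\geq 1$ & $(G-1)(N_B+1)$ & $(G-1)N_B$
\end{tabular}
\end{center}
The channels $\L_{\eta,0}$ and $\A_{G,0}$ are called quantum limited. The action on means and covariance matrices gives the composition rule
\begin{equation}\label{eq:comp}
\N_{\tau_2,Y_2}\circ\N_{\tau_1,Y_1}=\N_{\tau_2\tau_1,\;\tau_2Y_1+Y_2}.
\end{equation}

\medskip
\noindent\textbf{Coherent information.}
Let $I_c(\rho,\N)\equiv H(\N(\rho))-H(\hat\N(\rho))$, where $H$ is the entropy and $\hat\N$ is a complementary channel. For a thermal input and Gaussian channels $\M$ and $\R$, all of the entropies are finite, and the data-processing inequality \cite{SN96,HS10} reads
\begin{equation}\label{eq:dpi}
I_c(\theta(N),\R\circ\M)\leq I_c(\theta(N),\M).
\end{equation}
The Holevo--Werner formula \cite{HW01} is
\begin{equation}\label{eq:QL}
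Q_L\equiv I_c(\theta(N),\N_{\tau,Y})=g(b)-g(x)-g(y),
\end{equation}
where $b\equiv\tau N+Y$ and the non-negative numbers $x$ and $y$ are given by
\begin{equation}\label{eq:xy}
x\equiv\frac{D+N-b-1}{2},\qquad y\equiv\frac{D-N+b-1}{2},\qquad D\equiv\sqrt{(N+b+1)^2-4\tau N(N+1)} .
\end{equation}
For the quantum-limited channels it reduces to
\begin{align}
I_c(\theta(N),\L_{\eta,0})&=g(\eta N)-g((1-\eta)N),\label{eq:Ic-loss}\\
I_c(\theta(N),\A_{G,0})&=g(GN+G-1)-g((G-1)(N+1)).\label{eq:Ic-amp}
\end{align}

\medskip
\noindent\textbf{Energy-constrained capacities.}
Let $Q(\N,N)$ and $P(\N,N)$ denote the quantum and private capacities when every encoded state has a mean of at most $N$ photons per channel use, as defined in \cite[Section~III]{WQ18}. Privacy is required against the full output of the complementary channel. We write $C$ for either $Q$ or $P$, and we need the following two results, which \cite{SWAT18} also takes as given. The coherent information is achievable \cite[Theorem~2]{WQ18}:
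\begin{equation}\label{eq:ach}
C(\N_{\tau,Y},N)\geq I_c(\theta(N),\N_{\tau,Y}).
\end{equation}
For a quantum-limited channel $\M$, it determines both capacities \cite[Eqs.~(1) and (3)--(5)]{WQ18}:
\begin{equation}\label{eq:cap}
C(\M,N)=\max\{0,I_c(\theta(N),\M)\}.
\end{equation}

\section{Data-processing bound on the energy-constrained quantum and private capacities}\label{sec:dp}

In this section, we recall the upper bound of \cite{SWAT18}; the argument is theirs. We assume that
\begin{equation}\label{eq:hyp}
\text{(a)}\quad 0<\tau\leq1,\qquad\text{or}\qquad\text{(b)}\quad \tau>1\ \text{ and }\ Z<1 .
\end{equation}
This leaves out only the entanglement-breaking amplifiers. Their capacities are zero, and \cite{SWAT18} excludes them as well.

We factor $\N_{\tau,Y}=\R\circ\M$, where $\R$ and $\M$ are quantum limited with gains $\kappa>0$ and $\tau/\kappa$, respectively. The two choices below are due to \cite{CGH06,GNLSC12} and \cite{SWAT18,RMG18,NAJ19}:
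\begin{align}
&\text{(a)}\quad\kappa\equiv1+Y, &&\M\equiv\L_{\tau/\kappa,0}, &&\R\equiv\A_{\kappa,0};\label{eq:fac-a}\\
&\text{(b)}\quad\kappa\equiv1-Z, &&\M\equiv\A_{\tau/\kappa,0}, &&\R\equiv\L_{\kappa,0}.\label{eq:fac-b}
\end{align}
Indeed, by \eqref{eq:comp}, the composite has gain $\tau$, and its photon number for a vacuum input is $\kappa-1=Y$ in case (a) and $\tau-\kappa=Y$ in case (b). By \eqref{eq:Ic-loss} and \eqref{eq:Ic-amp},
\begin{equation}\label{eq:QU}
Q_{U_1}\equiv I_c(\theta(N),\M)=g(w)-g(z),
\end{equation}
where $w$ and $z$ are given by
\begin{align}
&\text{(a)}\quad \kappa w=\tau N, &&\kappa z=(\kappa-\tau)N=ZN;\label{eq:wz-a}\\
&\text{(b)}\quad \kappa w=\tau N+\tau-\kappa=b, &&\kappa z=(\tau-\kappa)(N+1)=Y(N+1).\label{eq:wz-b}
\end{align}
For each of the three families, \eqref{eq:QU} is the quantity called $Q_{U_1}$ in \cite{SWAT18}.

\begin{theorem}\label{thm:dp}
Let $\N_{\tau,Y}$ satisfy \eqref{eq:hyp}, let $N\in[0,\infty)$, and let $C\in\{Q,P\}$. Then
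\begin{equation}
Q_L\leq C(\N_{\tau,Y},N)\leq\max\{0,Q_{U_1}\}.
\end{equation}
\end{theorem}

\begin{proof}
We have
\begin{equation}
Q_L\leq C(\R\circ\M,N)\leq C(\M,N)=\max\{0,Q_{U_1}\}.
\end{equation}
The first inequality is \eqref{eq:ach}, and the equality is \eqref{eq:cap}. For the second inequality, a code for $\R\circ\M$ becomes a code for $\M$ if the receiver applies $\R$ to each output before decoding. The input states and the decoding error stay the same. Privacy is preserved because the environment of $\M$ is a subsystem of the environment of $\R\circ\M$.
\end{proof}

\section{Comparison of the data-processing bound with the lower bound}\label{sec:gap}

We now come to the main theorem.

\begin{theorem}\label{thm:gap}
Let $\N_{\tau,Y}$ satisfy \eqref{eq:hyp}, and let $N\in[0,\infty)$. Then
\begin{equation}
Q_L\leq Q_{U_1}\leq Q_L+1/\ln2 .
\end{equation}
Hence $Q(\N_{\tau,Y},N)$ and $P(\N_{\tau,Y},N)$ both exceed $\max\{0,Q_L\}$ by at most $1/\ln2$.
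\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:dpi}. For the second, let $t\in(0,1)$. Put $s\equiv t$ in case (a) and $s\equiv1-t$ in case (b), and define $p(t)\equiv(x+s)(y+1-s)$. Applying \eqref{eq:int} to each of the five entropies gives
\begin{align}
Q_{U_1}-Q_L&=g(x)+g(y)+g(w)-g(z)-g(b)\nonumber\\
&=\frac1{\ln2}+\int_0^1\log_2\!\left[\frac{p(t)}{\kappa(z+t)}\cdot\frac{\kappa(w+t)}{b+t}\right]dt .\label{eq:gap}
\end{align}
Both fractions are positive, so it suffices to show that neither exceeds one. By \eqref{eq:xy}, $p(t)$ is a difference of squares, and the square root disappears:
\begin{equation}\label{eq:p}
p(t)=\tfrac14\left[D^2-(N-b-1+2s)^2\right]=(N+s)(b+1-s)-\tau N(N+1).
\end{equation}
We substitute $b=\tau N+Y$ and multiply out. In case (a), using \eqref{eq:fac-a} and \eqref{eq:wz-a},
\begin{align}
p(t)&=\underbrace{ZN+(1+Y)t}_{\kappa(z+t)}-\,t\,[(1-\tau)N+t],\label{eq:a1}\\
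\kappa(w+t)&=(b+t)-Y(1-t).\label{eq:a2}
\end{align}
In case (b), using \eqref{eq:fac-b} and \eqref{eq:wz-b},
\begin{align}
p(t)&=\underbrace{Y(N+1)+(1-Z)t}_{\kappa(z+t)}-\,t\,[(\tau-1)(N+1)+t],\label{eq:b1}\\
\kappa(w+t)&=(b+t)-Zt.\label{eq:b2}
\end{align}
In all four lines the subtracted term is non-negative, which proves the second inequality. The statement about capacities then follows from Theorem~\ref{thm:dp}.
\end{proof}

The proof of the main theorem is now complete. Keeping the subtracted terms, instead of dropping them, gives the best constant for each channel.

\begin{proposition}\label{prop:sharp}
For a thermal channel with $0<\eta<1$, or an amplifier with $G>1$ and $(G-1)N_B<1$, the gap $Q_{U_1}-Q_L$ is non-decreasing in $N$, and
\begin{equation}\label{eq:sharp}
\sup_{N\geq0}\,(Q_{U_1}-Q_L)=N_B\log_2(1+1/N_B),
\end{equation}
with the right side read as zero at $N_B=0$. For additive noise with $\bar n>0$, the gap is also non-decreasing in $N$, and its supremum is $1/\ln2$.
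\end{proposition}

\begin{proof}
Fix $t\in(0,1)$. By \eqref{eq:a2} and \eqref{eq:b2}, the second fraction in \eqref{eq:gap} is non-decreasing in $N$ and tends to one. For the first fraction, let $m\equiv(1-\tau)N$ for a thermal channel and $m\equiv(\tau-1)(N+1)$ for an amplifier. In both cases $\kappa z=(N_B+1)m$ and $\kappa=1+(1-\tau)N_B\leq N_B+1$. Therefore
\begin{equation}
\frac{p(t)}{\kappa(z+t)}=1-t\,\frac{m+t}{(N_B+1)m+\kappa t}
\end{equation}
is non-decreasing in $N$ and tends to $(N_B+1-t)/(N_B+1)$. The integrand in \eqref{eq:gap} is integrable at $N=0$, so monotone convergence and \eqref{eq:int} show that the gap tends to $g(N_B)-\log_2(N_B+1)$. This equals the right side of \eqref{eq:sharp}. For additive noise, the first fraction is $1-t^2/(\bar nN+\kappa t)$, which increases to one, and so the gap increases to $1/\ln2$.
\end{proof}

\begin{remark}
The value in \eqref{eq:sharp} is the difference between the known infinite-energy limits of $Q_{U_1}$ \cite{SWAT18} and $Q_L$ \cite{HW01}, and monotonicity of the gap was shown for thermal channels in \cite{SWAT18}. However, the proof of \cite[Theorem~26]{SWAT18} states that the gap of a thermal channel tends to $1/\ln2$. That step applies the large-argument expansion of $g$ to $g(y)$, although $y$ stays bounded and tends to $N_B$. The true limit \eqref{eq:sharp} is strictly smaller, so the theorem stated there is unaffected.
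\end{remark}

\section{Recent developments}\label{sec:recent}

Much more is now known at low noise. Mele et al.\ \cite{MCFGL26} found the unconstrained quantum capacity in a low-noise region, and Pirandola \cite{Pir26} proved that $Q=Q_L$ at finite energy under an explicit low-noise condition. The values of the polynomial \eqref{eq:p} at $s=0$ and $s=1$ appear in \cite[Eq.~(B8)]{Pir26}.

Closest to the theorem considered here is a result of Zhuang \cite[Theorem~1]{Zhu26}, obtained from degradable extensions. For thermal channels with $1/2<\eta<1$ and $0<N_B\leq1$, it places both capacities within $N_B\,g((1-\eta)^2/(2\eta-1))$ of $Q_L$ at every energy. For weak noise or high transmissivity, this constant is smaller than \eqref{eq:sharp}. There is no conflict, because Proposition~\ref{prop:sharp} concerns the distance from $Q_L$ to the bound $Q_{U_1}$, and not to the capacities themselves. These recent results do not cover the whole parameter range of Theorem~\ref{thm:gap}, and we know of no earlier proof of that theorem other than the one in \cite{SWAT18}.

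\section{Conclusion}\label{sec:conclusion}

We proved the 1.45-bit theorem of \cite{SWAT18} from the integral \eqref{eq:int} and four polynomial identities, for all channels satisfying \eqref{eq:hyp} and all finite photon budgets. The constant $1/\ln2$ is what remains when two copies of \eqref{eq:int} are subtracted from three. As a bound on $Q_{U_1}-Q_L$, it is sharp for additive noise, whereas for the thermal and amplifier channels of Proposition~\ref{prop:sharp} the sharp constant is $N_B\log_2(1+1/N_B)$. It would be interesting to see whether a similar comparison of integrands gives uniform estimates for multimode Gaussian channels.

\end{document}
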